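\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Size-Independent Structural GNNs are Universal\\ on All Latent Position Random Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural Graph Neural Networks (SGNNs) propagate one-hot node identifiers and pool over them. Their universality in the large-graph limit is known for a few families of random graphs, and the Weisfeiler-Lehman hierarchy on graphons suggests that no architecture of bounded tensor order can cover all models. We prove that SGNNs with sum pooling and entrywise products do. For every continuous graphon parameter and every accuracy, a single deterministic network, whose depth, width and weights do not depend on the number of nodes, reaches that accuracy on large samples of every latent position model. The kernel is only assumed measurable, and the graphs may be dense or have degrees of order $n^\delta$. In the permutation-equivariant case, these networks approximate exactly the functions that can be estimated by any equivariant procedure. The main ingredient is a Babai--Erd\H{o}s--Selkow type theorem for arbitrary graphons: nodes that share a fixed, finite list of rooted subgraph counts are typically almost twins, even when the edges carry no randomness.
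\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) has finitely many parameters and accepts graphs of any size. A natural way to measure its approximation power is therefore to fix the network, feed it larger and larger samples of a random graph model, and ask which properties of the model it can return.

Keriven, Bietti and Vaiter \cite{KBV21} studied this question for Structural GNNs (SGNNs), a version of the architecture of \cite{Vignac} that runs a GNN once per node identifier and pools the results. They showed that normalized SGNNs converge to continuous models. They proved these limits universal on Stochastic Block Models (SBMs) with incoherent proportions, on certain additive kernels, and on radial kernels under conditions on the dimension or the density. A universality theorem for general models was left open.

There is a good reason to expect that none exists. A continuous limit built from tensors of order $k$ is bounded by a Weisfeiler-Lehman (WL) test on graphons \cite{Boker,Herbst}. For every $k$, the graphs of Cai, F\"urer and Immerman \cite{CFI}, viewed as SBMs, defeat that test.

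This argument, however, concerns the model, whereas the network receives a sample. Sampling perturbs every subgraph count by a relative amount of order $n^{-1/2}$. Normalized Lipschitz layers erase these perturbations. A network that keeps exact counts can instead use its identifiers to compare all pairs of nodes, and so to sort them. We show that this is enough on every model.

\paragraph{Contribution and outline.} Sec.~\ref{sec:prelim} defines the models and the networks. In Sec.~\ref{sec:sep}, we show that a fixed list of rooted counts separates the nodes of any large latent position graph, up to near-twins (Theorem~\ref{thm:sep}). The difficult case is that of $\{0,1\}$-valued kernels such as $\varepsilon$-graphs, where the only randomness is the choice of the nodes. In Sec.~\ref{sec:inv}, we deduce that a fixed SGNN computes a block approximation of every model (Theorem~\ref{thm:part}), and obtain permutation-invariant universality on the whole graphon space (Theorem~\ref{thm:inv}). Sec.~\ref{sec:eq} characterizes the approximable functions in the equivariant case (Theorem~\ref{thm:eq}). Proofs are in the Appendix.

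\paragraph{Related work.} The closest work is \cite{KBV21}, whose examples were recently used in a generalization theory \cite{KV26}. The functions reachable with several positional encodings are described in \cite{KV23}. Normalized message passing is universal only up to fractional isomorphism of graphons \cite{BLHVM}. The universality results of \cite{Herbst,Yao} hold on the whole graphon space, but go through tensors or motifs of unbounded order. Random node features give universality at a fixed graph size \cite{Abboud}. On worst-case graphs, Lipschitz networks with such features are not universal uniformly in the size \cite{Nerem}. Our networks are deterministic and exactly equivariant, and use tensors of order two.

Sorting nodes by local counts goes back to Babai, Erd\H{o}s and Selkow \cite{BES} for $G(n,1/2)$. The idea that an almost surely definable order makes a weak formalism powerful is from finite model theory \cite{HKL}. Later canonization results \cite{GRS,AKM} rely on independent edge noise, which a graphon need not have. Rooted motif signatures of the graphon itself are studied in \cite{Sogan}. Such population quantities cannot separate points exchanged by a symmetry of the model, whereas their empirical versions do. The passage from anchor nodes to a regular partition follows Lov\'asz and Szegedy \cite{LS07}, with the farthest-point rule of \cite{Gonzalez}.

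\section{Preliminaries}\label{sec:prelim}

A graph on $n$ nodes has adjacency matrix $A\in\{0,1\}^{n\times n}$, neighborhoods $N(u)$ and degrees $\deg(u)$. For matrices, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_F$ the Frobenius norm. The all-ones matrix is $J$. We write w.h.p. for ``with probability tending to $1$ as $n\to\infty$''.

\subsection{Random graph model}

A \textbf{model} $(W,P)$ consists of a standard probability space $(\Xx,P)$ and a symmetric measurable kernel $W:\Xx^2\to[0,1]$. A graph is generated by
\[
x_1,\dots,x_n\stackrel{\text{i.i.d.}}{\sim}P,\qquad A_{ij}\sim\text{Bernoulli}(\alpha_nW(x_i,x_j))\ \text{ independently for } i<j .
\]
This is the random edges case of \cite{KBV21}, without regularity assumptions. As there, the sparsity level $\alpha_n$ is known.

Throughout, $\delta\in(0,1]$ is fixed. We call $(\alpha_n)$ \textbf{admissible} if $\alpha_n=1$ for all $n$, or if $n^{\delta-1}\le\alpha_n\le\bar\alpha$ for some $\bar\alpha<1$ and all large $n$.

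We write $Tf=\int W(\cdot,y)f(y)\,dP(y)$. The matrix $W_X$ has entries $W(x_i,x_j)$ off the diagonal and $0$ on it. Models at cut distance zero are identified, which yields the compact space of graphons \cite{Lovasz}.

\subsection{SGNNs with sum pooling}

An SGNN manipulates channels $Z\in\RR^{n\times n}$, where $Z_{qi}$ is the feature of node $i$ for identifier $q$. The input is the one-hot channel $Z=\Id$. An \textbf{SGNN} is a finite sequence of the following operations:
\begin{itemize}
\item \emph{entrywise:} affine combinations with constant coefficients, ReLU, and the product of two channels;
\item \emph{propagation:} $Z\mapsto ZA$ or $Z\mapsto ZA/(n\alpha_n)$;
\item \emph{pooling:} the sums $Z\mapsto JZ$ and $Z\mapsto ZJ$, or the corresponding means.
\end{itemize}
Averaging the last channels over $q$ gives a permutation-equivariant output $\Psi_A$. Averaging also over $i$ gives an invariant output $\bar\Psi_A$. \textbf{The sequence of operations and its coefficients do not depend on $n$.} An evaluation on a graph with $m$ edges takes $O(n(n+m))$ arithmetic operations.

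Unlike \cite{KBV21}, we allow unnormalized sums, products, and pooling between layers. These are usual components of structural and subgraph networks \cite{Vignac,Frasca}. They explain why one-hot inputs, which vanish in the limit studied in \cite{KBV21}, are useful here.

\section{Separation of nodes on large random graphs}\label{sec:sep}

Let $p=\max(160,\lceil4/\delta\rceil)$. The \textbf{signature} $s(u)$ of a node $u$ is the list of integers
\[
\sum_{w\in N(u)}\deg(w)^k\,|N(w)\cap N(u)|^l,\qquad \sum_{w\notin N(u)}\deg(w)^k\,|N(w)\cap N(u)|^l,\qquad k+l\le p,
\]
with $0^0=1$. An SGNN computes it with two propagations. The nodes with a given signature form a \textbf{class}.

\begin{theorem}\label{thm:sep}
Let $(W,P)$ be any model and $(\alpha_n)$ be admissible. Draw a node $u$ uniformly, then $v$ uniformly in the class of $u$. Then
\[
\frac{|N(u)\,\triangle\, N(v)|}{n\alpha_n}\longrightarrow0\quad\text{in probability.}
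\]
\end{theorem}

In particular, sorting by signature is an approximate canonical labelling for samples of every graphon: any two ways of breaking ties give adjacency matrices that differ in $o(n^2)$ entries, in probability. Ties cannot be excluded, since a $\{0,1\}$-valued SBM produces large sets of exact twins.

The proof is in App.~\ref{app:sep}. It distinguishes three kinds of rows $W(x_u,\cdot)$.

\paragraph{Noisy rows.} If the edges at $u$ are random given the latent variables, a tie imposes many linear equations on them. The signature of $u$ is then unique w.h.p.

\paragraph{Atoms.} If a $\{0,1\}$-valued row is shared by a set of positive measure, its nodes are twins. Degrees suffice to separate two such sets.

\paragraph{Other binary rows.} This is the main case. Two binary rows define a cut of the latent space, between the points where they agree and those where they differ. If $W$ has high rank across this cut, a Littlewood--Offord argument makes a tie very unlikely. Otherwise, we consider the effect on $s(u)-s(v)$ of adding one node. The node contributes directly, and also indirectly by changing the degrees of the others. These two effects might cancel. Using the symmetry of $W$, we show that the statistics for which they cancel are isotropic for a symplectic form. Many independent fluctuations therefore survive, unless the row is an atom.

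\section{Approximation power: permutation-invariant case}\label{sec:inv}

\subsection{A canonical block approximation}

Once the classes are ordered, a network can select a bounded number of them as anchors, without enumerating tuples of nodes. For a partition of the nodes, let $E$ be the orthogonal projection onto the vectors that are constant on its cells.

\begin{theorem}\label{thm:part}
For every $\varepsilon>0$, there are an integer $L$ and an SGNN with the following properties. On every graph, it outputs the indicators of a partition into $L$ possibly empty cells. For every model and every admissible $(\alpha_n)$, this partition satisfies w.h.p.
\[
\tfrac1n\norm{W_X-EW_XE}\le\varepsilon .
\]
\end{theorem}

The partition need not respect the symmetries of the model. For instance, it separates the two communities of a balanced assortative SBM, up to a fraction of the nodes that vanishes with $\varepsilon$. Every equivariant continuous limit is constant on that model.

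\subsection{Universality}

\begin{theorem}\label{thm:inv}
Let $F$ be a real function of the model that is continuous for the cut distance, and let $\varepsilon>0$. There is a \textbf{single} SGNN $\bar\Psi$, depending only on $F$, $\varepsilon$ and $\delta$, such that for \textbf{every} model and every admissible $(\alpha_n)$,
\[
\PP\big(|\bar\Psi_A-F(W,P)|>\varepsilon\big)\longrightarrow0 .
\]
\end{theorem}

Examples of such $F$ are the max-cut density and the density of any fixed subgraph, whatever its treewidth \cite{Lovasz}. Taking for $F$ the cut distance to a given model shows that any two distinct graphons are distinguished w.h.p. by a fixed SGNN. This includes the SBMs built from \cite{CFI}. On each finite graph our networks are still bounded by the folklore $2$-WL test. There is no contradiction, because samples of WL-equivalent models need not be WL-equivalent.

\section{Approximation power: permutation-equivariant case}\label{sec:eq}

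Following \cite{KBV21}, we now fix the model and approximate a function $f$ of the latent variable, with error
\[
\MSE_X(Z,f)^2=\frac1n\sum_i(Z_i-f(x_i))^2 .
\]
For a simple graph $H$ on $\{1,\dots,k\}$, rooted at $1$, define the rooted density
\[
t_H(x_1)=\int\prod_{ij\in E(H)}W(x_i,x_j)\,dP(x_2)\cdots dP(x_k).
\]
Let $\Ii(W,P)$ be the closed linear span of these functions in $L^2(P)$.

\begin{theorem}\label{thm:eq}
Let $(W,P)$ be any model, $(\alpha_n)$ be admissible, and $f\in L^2(P)$. The following are equivalent.
\begin{enumerate}
\item $f\in\Ii(W,P)$.
\item For every $\varepsilon>0$, there is a single SGNN with $\limsup_n\EE\,\MSE_X(\Psi_A,f)^2\le\varepsilon$.
\item For every $\varepsilon>0$, there are an $n$ and an arbitrary permutation-equivariant map $\Phi$ on $n$-node graphs with $\EE\,\MSE_X(\Phi(A),f)^2\le\varepsilon$.
\end{enumerate}
\end{theorem}

Thus SGNNs of fixed size approximate every function of the latent variable that can be estimated from the graph at all. No condition is placed on the latent dimension, the density or the kernel.

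\section{Conclusion and outlooks}

One identifier per pass and a fixed number of parameters suffice for universality on all latent position models. The WL hierarchy on graphons limits the continuous architectures, but it does not limit fixed networks applied to large samples.

The results have limits. The network does not depend on the model, but the size $n$ at which it becomes accurate may, and we prove no uniform rate. The construction compares integers of $O(\log n)$ bits exactly, so it says nothing about training or about robustness to perturbed weights. Weighted edges, degrees $n^{o(1)}$, and sparsity levels that approach $1$ from below are not covered. The constant $160$ was not optimized.

\begin{thebibliography}{99}\small
\bibitem{Abboud} R.~Abboud, \.I.~Ceylan, M.~Grohe, T.~Lukasiewicz. The surprising power of graph neural networks with random node initialization. \emph{IJCAI}, 2021.
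\bibitem{AKM} M.~Anastos, M.~Kwan, B.~Moore. Smoothed analysis for graph isomorphism. arXiv:2410.06095.
\bibitem{BES} L.~Babai, P.~Erd\H{o}s, S.~Selkow. Random graph isomorphism. \emph{SIAM J. Comput.}, 1980.
\bibitem{Boker} J.~B\"oker. Weisfeiler-Leman indistinguishability of graphons. arXiv:2112.09001.
\bibitem{BLHVM} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar, C.~Morris. Fine-grained expressivity of graph neural networks. \emph{NeurIPS}, 2023.
\bibitem{deBruijn} N.~G.~de Bruijn. On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.}, 1955.
\bibitem{CFI} J.-Y.~Cai, M.~F\"urer, N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
\bibitem{Esseen} C.-G.~Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 1968.
\bibitem{Frasca} F.~Frasca, B.~Bevilacqua, M.~Bronstein, H.~Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. \emph{NeurIPS}, 2022.
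\bibitem{GRS} J.~Gaudio, M.~R\'acz, A.~Sridhar. Average-case and smoothed analysis of graph isomorphism. arXiv:2211.16454.
\bibitem{Gonzalez} T.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 1985.
\bibitem{Halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 1977.
\bibitem{HKL} L.~Hella, P.~Kolaitis, K.~Luosto. Almost everywhere equivalence of logics in finite model theory. \emph{Bull. Symbolic Logic}, 1996.
\bibitem{Herbst} D.~Herbst, S.~Jegelka. Higher-order graphon neural networks: approximation and cut distance. \emph{ICLR}, 2025.
\bibitem{KBV21} N.~Keriven, A.~Bietti, S.~Vaiter. On the universality of graph neural networks on large random graphs. \emph{NeurIPS}, 2021.
\bibitem{KV23} N.~Keriven, S.~Vaiter. What functions can graph neural networks compute on random graphs? The role of positional encoding. \emph{NeurIPS}, 2023.
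\bibitem{KV26} N.~Keriven, Y.~Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.
\bibitem{Lei} J.~Lei, A.~Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.}, 2015.
\bibitem{Lovasz} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem{LS07} L.~Lov\'asz, B.~Szegedy. Szemer\'edi's lemma for the analyst. \emph{Geom. Funct. Anal.}, 2007.
\bibitem{Nerem} R.~Nerem, M.~Black, A.~Vasileiou, C.~Morris, Y.~Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
\bibitem{Pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 1999.
\bibitem{Sogan} R.~B.~Sogan, T.~Rebafka. Beyond degree: rooted motif signatures for latent position identifiability in graphon models. arXiv:2607.01358.
\bibitem{Vignac} C.~Vignac, A.~Loukas, P.~Frossard. Building powerful and equivariant graph neural networks with structural message-passing. \emph{NeurIPS}, 2020.
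\bibitem{Yao} S.~Yao, E.~Levin, M.~D\'iaz. Any-dimensional invariant universality. arXiv:2605.23156.
\end{thebibliography}

\appendix

\section{Separation: proof of Theorem~\ref{thm:sep}}\label{app:sep}

We write $\alpha=\alpha_n$, and say that $u,v$ are \emph{tied} if $s(u)=s(v)$. For every polynomial $Q$ of degree at most $p$, the signature and $n$ determine
\begin{equation}\label{eq:XQ}
X_Q(u)=\sum_{w\in N(u)}Q\Big(\frac{\deg(w)}n,\frac{|N(w)\setminus N(u)|}n\Big).
\end{equation}
They also determine the same sum with $N(u)$ replaced by its complement in both places. The auxiliary Lemmas~\ref{lem:halasz}--\ref{lem:sympl} are in App.~\ref{app:add}.

\subsection{Noisy rows}

Let $V=\min(W,1-W)$ if $\alpha\equiv1$, and $V=W$ otherwise. The function $q=\min(\alpha W,1-\alpha W)$ satisfies $c\alpha V\le q\le\alpha V$ for a constant $c>0$. Call $x$ \emph{noisy} if $\int V(x,\cdot)\,dP>0$. By symmetry of $V$ and Fubini's theorem, for almost every $x$, the measure $V(x,\cdot)\,dP$ is carried by noisy points.

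\begin{lemma}\label{lem:noisy}
For almost every noisy $x$, conditionally on $x_u=x$, the class of $u$ is $\{u\}$ w.h.p.
\end{lemma}

\begin{proof}
Generate each edge $uw$ as follows. With probability $q=q(x,x_w)$, put $w$ in a set $Y$ and let the edge be a fair coin $\xi_w$. Otherwise draw it with probability $(\alpha W-q/2)/(1-q)\in[0,1]$. This gives the correct law. For some $c_1>0$, we have $|Y|\ge c_1n\alpha$ w.h.p.

Let $g_w$ be the degree of $w$ once $u$ is removed. Call $w\ne w'$ \emph{close} if $|g_w-g_{w'}|\le1$. Suppose that $x_w=y$ is noisy. Given the latent variables and the edges at $w'$, the variable $g_w$ is a sum of independent Bernoulli variables. Its variance is at least $\frac12\sum_{i\ne u,w,w'}q(y,x_i)$, which tends to infinity in probability. By Lemma~\ref{lem:halasz}(c),
\[
\pi_n(y,y'):=\PP(w,w'\text{ close}\mid x_w=y,\ x_{w'}=y')\to0 .
\]
By dominated convergence, the expected number of close pairs in $Y$ is at most
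\[
(n\alpha)^2\iint V(x,y)V(x,y')\pi_n(y,y')\,dP(y)dP(y')=o((n\alpha)^2).
\]
Let $R=\lceil4/\delta\rceil$. W.h.p., every subset of $Y$ of size at least $|Y|/2$ then contains $R$ nodes with no close pair, since a random choice works. Greedily, $Y$ contains at least $c_2n\alpha$ disjoint such $R$-sets. This event does not involve the coins.

Fix $v\ne u$, and condition on everything except the coins $\xi_w$, $w\in Y\setminus\{v\}$. A tie implies
\[
\sum_{w\in N(u)}\deg(w)^k=\sum_{w\in N(v)}\deg(w)^k,\qquad 0\le k<R .
\]
A node $w\in Y\setminus\{v\}$ contributes $\xi_w(g_w+1)^k$ on the left and $A_{vw}(g_w+\xi_w)^k$ on the right. The only other term depending on the coins is $A_{uv}\deg(u)^k$. On a tie, it equals the constant $A_{uv}\deg(v)^k$. So a tie forces
\[
\sum_{w\in Y\setminus\{v\}}\xi_w\big((g_w+1-A_{vw})^k\big)_{0\le k<R}
\]
to take a prescribed value. In each of our $R$-sets not containing $v$, the numbers $g_w+1-A_{vw}$ are distinct, so the coefficient vectors are independent. By Lemma~\ref{lem:halasz}(a), the tie has probability $O((n\alpha)^{-R/2})=O(n^{-2})$. A union bound over $v$ concludes.
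\end{proof}

\subsection{Binary rows: two criteria}

In this subsection and the next, $\alpha\equiv1$. We condition on $x_u,x_v$ and assume that their rows are, almost everywhere, the indicators of sets $U,U'\subset\Xx$. Almost surely, any other node $w$ is adjacent to $u$ exactly when $x_w\in U$, and to $v$ exactly when $x_w\in U'$. Put
\[
\Delta=U\triangle U',\qquad I=U\cap U',\qquad O=(U\cup U')^c .
\]
We say that a node lies in one of these sets if its latent variable does.

Call $(U,U')$ \textbf{safe} if the conditional probability of a tie is $O(n^{-4/3})$, uniformly over all $x_u,x_v$ with binary rows in some $L^1$-neighborhood of $(1_U,1_{U'})$. If $P(U)\ne P(U')$, the pair is safe by Hoeffding's inequality applied to the degrees.

\begin{lemma}\label{lem:cut}
If the operator $1_{\Delta^c}T1_\Delta$ has rank at least $70$, then $(U,U')$ is safe.
\end{lemma}

\begin{proof}
Let $r=70$. The rank condition implies
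\[
\kappa:=\int_{(\Delta^c)^r\times\Delta^r}\det\big(W(w_i,y_j)\big)_{ij}^2\,dP^{2r}>0 .
\]
The number $\kappa$ is continuous in $(U,U')$, and the constants below depend only on a lower bound for it.

Sample a graph on $u$, $v$ and $2(n-2)$ further nodes, and keep each further node according to a fair coin. With probability at least $c/\sqrt n$, exactly $n-2$ are kept. Conditionally on this event, the kept graph has the required law. It therefore suffices to bound the unconditioned probability of a tie by $O(n^{-2})$. We use the two-stage exposure familiar from bilinear Littlewood--Offord problems.

\emph{Step 1: many invertible minors.} Group the further nodes into $\lfloor(n-2)/r\rfloor$ row blocks and as many column blocks, all disjoint and of size $r$. A row block and a column block \emph{match} if the first lies in $\Delta^c$, the second lies in $\Delta$, and the adjacency submatrix between them is invertible.

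Given the latent variables, the determinant of this submatrix has expectation $\det(W(w_i,y_j))$. Its modulus is at most $r!$. By Jensen's inequality, a match has probability at least $\theta=\kappa/(r!)^2$. So with probability at least $\theta/2$, the latent variables of a row block give it a conditional matching probability at least $\theta/2$. Given these variables, its matches with different column blocks are independent. By Chernoff's bound, except with exponentially small probability, at least $cn$ row blocks each match at least $cn$ column blocks. Call these row blocks \emph{good}, and fix such a graph.

\emph{Step 2: the coins in $\Delta$.} For a further node $w$, kept or not, let $a_w$ and $a'_w$ be its numbers of kept common neighbors with $u$ and with $v$. The difference $e_w=a_w-a'_w$ is an affine function of the coins in $\Delta$. The coefficient of the coin of $y$ is $A_{wy}(1_U-1_{U'})(x_y)$.

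Fix a good block and a partition of it into at most $61$ parts. Consider the vector $(e_w)$ indexed by the block, modulo the vectors that are constant on each part. The quotient has dimension at least $9$, and the coefficients from each matching column block span it. By Lemma~\ref{lem:halasz}(a), the vector $(e_w)$ is constant on the parts with probability $O(n^{-9/2})$.

By a union bound, except with probability $O(n^{-7/2})$, the $e_w$ take at least $62$ values in every good block. Each good block then has $31$ distinct nonzero values among its nodes in $O$, or among its nodes in $I$. One alternative holds for at least half of the good blocks.

\emph{Step 3: the remaining coins.} Suppose that it is the alternative $O$, and expose the coins in $I$. All $a_w,a'_w$ are now determined. Let $\gamma(t)=(t,\dots,t^7)$. A tie implies
\[
\sum_{w\text{ kept},\ w\notin N(u)}\gamma(a_w)=\sum_{w\text{ kept},\ w\notin N(v)}\gamma(a'_w),
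\]
where $a_w,a'_w$ are defined in the same way for $w\in\{u,v\}$. This is an affine equation in the coins of $O$, with coefficients $\gamma(a_w)-\gamma(a'_w)$.

In each relevant block, we can choose successively four pairs $(a_w,a'_w)$ with $a_w\neq a'_w$, each containing a value absent from the previous ones. Indeed, three pairs involve at most $6$ values, and these have at most $30$ nonzero differences. Any $8$ distinct points of $\gamma$ are affinely independent, so the four coefficient vectors are linearly independent. Lemma~\ref{lem:halasz}(a) gives the bound $O(n^{-2})$.

For the alternative $I$, expose the coins in $O$. Use the sums over $N(u)$ and $N(v)$, with the numbers of kept nodes in $N(w)\setminus N(u)$ and in $N(w)\setminus N(v)$. These numbers do not depend on the coins in $I$ and their difference is $-e_w$, so the same argument applies.
\end{proof}

For the second criterion, define the functions
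\[
d=T1,\qquad b=T1_{U^c},\qquad b'=T1_{U'^c}.
\]
For a bivariate polynomial $Q$, let
\begin{equation}\label{eq:grad}
g_Q^U=1_UQ(d,b)+T\big[1_U\,\partial_1Q(d,b)\big]+1_{U^c}\,T\big[1_U\,\partial_2Q(d,b)\big].
\end{equation}
Define $g_Q^{U'}$ in the same way with $(U',b')$, and put $g_Q=g_Q^U-g_Q^{U'}$.

\begin{lemma}\label{lem:grad}
If $Q\mapsto g_Q\in L^2(P)$ has rank at least $9$ on polynomials of degree at most $160$, then $(U,U')$ is safe. The same holds if $(U^c,U'^c)$ satisfies this rank condition.
\end{lemma}

\begin{proof}
Choose $Q_1,\dots,Q_8$ such that the $g_{Q_k}$ are linearly independent modulo constants. The bounded vector $\mathbf g=(g_{Q_k})_k$ has a positive definite covariance under $P$. This covariance is continuous in $(U,U')$, so it is bounded below on a neighborhood.

Set aside $t=\lfloor n^{1/3}\rfloor$ \emph{new} nodes, other than $u,v$. Let $G_0$ be the graph on the remaining \emph{old} nodes. Let $z_w$ be the argument of $Q$ in \eqref{eq:XQ}. Define $z_w^0$ and $X_Q^0$ in the same way in $G_0$, still dividing by $n$. For old $w$,
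\[
z_w=z_w^0+\frac1n\sum_{y\text{ new}}A_{wy}\,(1,\,1-A_{uy}).
\]
Taylor's formula gives
\[
X_Q(u)-X_Q^0(u)=\sum_{y\text{ new}}\Big[A_{uy}Q(z_y)+\frac1n\sum_{w\text{ old}}A_{uw}A_{wy}\big(\partial_1Q+(1-A_{uy})\partial_2Q\big)(z^0_w)\Big]+O(t^2/n).
\]
Let $\eta=C\sqrt{\log n/n}$. By Hoeffding's inequality, the following two statements hold with probability $1-O(n^{-2})$. First, all $z_w$ and $z_w^0$ are within $\eta$ of $(d,b)(x_w)$. Second, for every new $y$ and $i=1,2$, the average
\[
\frac1n\sum_{w\text{ old}}1_U(x_w)A_{wy}\,\partial_iQ(d,b)(x_w)
\]
is within $\eta$ of $T[1_U\partial_iQ(d,b)](x_y)$. Each bracket then equals $g_Q^U(x_y)+O(\eta)$.

The same holds for $v$. Since $t\eta+t^2/n\to0$, on this event a tie forces $\sum_{y\text{ new}}\mathbf g(x_y)$ into a unit ball determined by $G_0$. The new latent variables are independent of $G_0$. By Lemma~\ref{lem:halasz}(b), this has probability $O(t^{-4})=O(n^{-4/3})$.

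For $(U^c,U'^c)$, use the version of \eqref{eq:XQ} with complemented neighborhoods.
\end{proof}

\subsection{Binary rows: one criterion always applies}

Let $\mu$ be the law of the row $W(x,\cdot)$ in the separable space $L^1(P)$, for $x\sim P$.

\begin{lemma}\label{lem:safe}
If $1_U$ is in the support of $\mu$ and is not an atom of $\mu$, then $(U,U')$ is safe whenever $P(U\triangle U')>0$.
\end{lemma}

\begin{proof}
Suppose not. Then $P(U)=P(U')$, so $B=U\setminus U'$ has positive measure. By Lemma~\ref{lem:cut}, the operator $1_{\Delta^c}T1_\Delta$ and its adjoint have rank at most $69$. By Lemma~\ref{lem:grad}, the map $Q\mapsto g_Q$ has rank at most $8$, both for $(U,U')$ and for $(U^c,U'^c)$.

Say that a function is \emph{finite} on a set if it takes finitely many values there, outside a null set. We claim that $d$ and $b$ are finite on
\[
\Omega=\Delta\cup\{b\ne b'\}.
\]
Passing to $(U^c,U'^c)$ preserves $\Omega$ and replaces $b$ by $d-b$. It is thus enough to treat $\Omega\cap U=B\cup I_1$, where $I_1=I\cap\{b\neq b'\}$. Below, $f$ ranges over univariate polynomials of degree less than $156$.

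\emph{The function $d$ on $B$.} Take $Q=f(d)$ and $\sigma=1_U-1_{U'}$. By \eqref{eq:grad},
\[
g_Q=\sigma f(d)+T[\sigma f'(d)] .
\]
By Lemma~\ref{lem:sympl}, $d$ takes at most $8$ values on $\Delta\supset B$.

\emph{The function $b$ on $B$.} Let $a=d-b$ and take $Q=f(d-b)$. Then $g_Q^U=1_Uf(a)+1_UT[1_Uf'(a)]$. Likewise, $g_Q^{U'}$ vanishes outside $U'$. Hence
\[
1_Bg_Q=1_Bf(a)+1_BT[1_Bf'(a)]+1_BT[1_If'(a)] .
\]
As a linear function of $f$, the last term has rank at most $69$. The sum of the first two therefore has rank at most $77$. By Lemma~\ref{lem:sympl} with $\sigma=1_B$ and $K=1_BT1_B$, the function $a$ takes at most $77$ values on $B$. So $b=d-a$ is finite on $B$.

\emph{The function $d$ on $I_1$.} Take $Q=bf(d)$ and $\sigma=1_I(b-b')$. The last term of \eqref{eq:grad} vanishes on $I$, for both $U$ and $U'$. Hence
\[
1_Ig_Q=\sigma f(d)+1_IT[\sigma f'(d)]+1_IT\big[1_\Delta(1_Ub-1_{U'}b')f'(d)\big].
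\]
Again the last term has rank at most $69$. By Lemma~\ref{lem:sympl} with $K=1_IT1_I$, the function $d$ takes at most $77$ values on $I_1$.

\emph{The function $b$ on $I_1$.} Take $Q=f(b)$, so that $g_Q=f(b)-f(b')$ on $I$. Suppose that $b$ is not finite on $I_1$. Then the support of the law of $(b,b')$ on $I$ has infinitely many points off the diagonal. Choose nine of them, $(\beta_i,\beta'_i)$, each containing a value absent from the previous ones. By interpolation, the functionals $f\mapsto f(\beta_i)-f(\beta'_i)$ are independent. They vanish whenever $g_Q=0$, which contradicts the rank bound. This proves the claim.

Now let $D(w)=\norm{W(w,\cdot)-1_U}_{L^1}$. We have $D=P(U)-d+2b$, so $D$ is finite on $\Omega$. Moreover,
\[
b'(w)-b(w)=\int W(w,\cdot)(1_U-1_{U'})\,dP\ge P(B)-D(w).
\]
Thus $\{D<P(B)\}\subset\Omega$. Since $1_U$ is in the support of $\mu$, every set $\{D<\rho\}$ with $\rho>0$ has positive measure. It follows that $P(D=0)>0$. So $1_U$ is an atom, a contradiction.
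\end{proof}

\subsection{End of the proof}

The pair $(u,v)$ of Theorem~\ref{thm:sep} is exchangeable, and both nodes are uniform. By Lemma~\ref{lem:noisy} and dominated convergence, the probability that $u\ne v$ and one of them is noisy tends to $0$.

If $\alpha\le\bar\alpha<1$, nodes that are not noisy are almost surely isolated, and the theorem follows.

If $\alpha\equiv1$, nodes that are not noisy have binary rows. Fix $\gamma>0$. Choose a finite set $\mathcal K_0$ of binary atoms of $\mu$, and a compact set $\mathcal K_1$ of binary non-atoms in its support. By inner regularity, we can require that the remaining binary rows have $\mu$-measure at most $\gamma$. The probability that $u$ or $v$ has such a remaining row is at most $2\gamma$. Pairs of nodes with both rows in $\mathcal K_0\cup\mathcal K_1$ are of three kinds.
\begin{itemize}
\item \emph{The rows are at $L^1$-distance less than $\gamma$.} By Hoeffding's inequality, w.h.p. all such pairs satisfy $|N(u)\triangle N(v)|\le2\gamma n$.
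\item \emph{The rows are at distance at least $\gamma$, and one is in $\mathcal K_1$.} These pairs of rows form a compact set, and each is safe by Lemma~\ref{lem:safe}. The expected number of tied pairs of this kind is therefore $O(n^{2/3})$. Each is drawn with probability at most $1/n$.
\item \emph{The rows are distinct atoms $1_U,1_{U'}\in\mathcal K_0$.} Equality of degrees implies $|\sum_{i\le n}(1_U-1_{U'})(x_i)|\le1$. The terms are i.i.d. and not almost surely zero. So w.h.p. this fails for all the finitely many pairs of atoms.
\end{itemize}
Hence $\limsup_n\PP(|N(u)\triangle N(v)|>2\gamma n)\le2\gamma$. Since $\gamma$ is arbitrary, the theorem follows. \qed

\section{Approximation power: invariant case}\label{app:inv}

\subsection{Proof of Theorem~\ref{thm:part}}

Equip $\RR^n$ with $\langle f,g\rangle_n=\frac1n\sum_if_ig_i$ and its norm $\norm{\cdot}_n$. Put $\hat T=A/(n\alpha)$, $T_X=W_X/n$ and $j=\lceil2/\delta\rceil$. Define
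\[
\varphi_u=n\hat T^je_u,\qquad \psi_u=\hat T\varphi_u,
\]
and let $\bar\varphi_u,\bar\psi_u$ be their averages over the class of $u$. Order the classes lexicographically by signature.

We select $L$ anchor classes. The first is the largest in this order. Each subsequent one maximizes the $\norm{\cdot}_n$-distance from its $\bar\psi$ to those of the previous anchors, with ties broken by signature. Each node $u$ is assigned to the anchor nearest to $\bar\psi_u$, with ties broken by index.

\paragraph{An SGNN computes this partition.} A channel that depends only on $q$ can be moved to the index $i$, and conversely: multiply it entrywise by $\Id$ and sum-pool. The channels $A$, $A^2$ and $JA$ give adjacencies, common neighbor counts and degrees. Products and sums then give the signatures.

For integers $k$, we have $1_{k\ge1}=\mathrm{ReLU}(k)-\mathrm{ReLU}(k-1)$. The network can therefore compare integers, tuples of integers and, by cross-multiplication, fractions. In particular it computes $S_{qi}=1_{s(q)=s(i)}$ and the class sizes $n_q=\sum_iS_{qi}$.

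Let $M=A^{2j+2}$. Up to a positive factor common to all pairs, $\langle\bar\psi_u,\bar\psi_v\rangle_n$ equals $(SMS)_{uv}/(n_un_v)$. Suppose that the indicator of an anchor class $C$ is available, and let $v\in C$. Then
\[
(SMS)_{uu}=\sum_i(SM)_{ui}S_{ui},\qquad (SMS)_{uv}=\sum_iS_{ui}(M1_C)_i,\qquad (SMS)_{vv}=1_C^\top M1_C .
\]
All three are obtained by propagation, products and sum pooling. Up to the common factor, the squared distance from each node to each anchor is thus a ratio of computed integers. So is its minimum over the anchors.

A node $q$ belongs to the next anchor exactly when no node $i$ has a lexicographically larger pair (minimal distance, signature). The network counts such nodes $i$ and tests for zero. This selects exactly one class. The final assignment is made by comparisons. The total number of operations depends only on $L$ and $\delta$.

\paragraph{The embeddings are bounded.} Let $R=\hat T-T_X$. By Lemma~\ref{lem:conc} and Chernoff's bound, w.h.p. $\norm R\le C(n\alpha)^{-1/2}\le1$ and all degrees are at most $2n\alpha$. We work on this event. It gives $\norm{\hat T^ke_u}_1\le2^k$. The entries of $T_X$ are in $[0,1/n]$, so $\norm{T_Xz}_2\le\norm z_1/\sqrt n$. The identity
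\[
\hat T^j=R^j+\sum_{k=0}^{j-1}R^kT_X\hat T^{j-1-k}
\]
now yields, for large $n$ and all $u$,
\[
\norm{\varphi_u}_n=\sqrt n\,\norm{\hat T^je_u}_2\le\sqrt n\,\norm R^j+2^j\le\Lambda:=2^j+1 .
\]
In particular $\norm{\psi_u}_n\le2\Lambda$.

\paragraph{Class averages are accurate.} Let $(u,v)$ be as in Theorem~\ref{thm:sep}. If $\alpha\equiv1$, then $\norm{\hat T}\le1$, so $\norm{\psi_u-\psi_v}_n^2\le|N(u)\triangle N(v)|/n$. Otherwise, the proof of that theorem shows that w.h.p. $u=v$ or both nodes are isolated. In both cases $\norm{\psi_u-\psi_v}_n\to0$ in probability. By boundedness and Jensen's inequality,
\begin{equation}\label{eq:class}
\frac1n\sum_u\norm{\psi_u-\bar\psi_u}_n^2\to0\quad\text{in probability.}
\end{equation}

\paragraph{Few anchors suffice.} Fix $\tau>0$. Since $\norm{T_X}_F\le1$, at most $(4\Lambda/\tau)^2$ eigenvalues of $T_X$ exceed $\tau/(4\Lambda)$ in modulus. Consider the ball of radius $\Lambda$ in the span of the corresponding eigenvectors. For large $n$, every $\bar\psi_u=T_X\bar\varphi_u+R\bar\varphi_u$ is within $\tau/3$ of this ball.

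There is therefore a number $L=L(\tau,\delta)$ such that no $L+1$ of the $\bar\psi_u$ are pairwise more than $\tau$ apart. With this $L$, every $\bar\psi_u$ is within $\tau$ of its anchor. Otherwise, by the selection rule, it would form such a family together with the $L$ anchors.

\paragraph{Conclusion.} The quantity $\norm{\hat T^{j+1}(\Id-E)}_F^2$ is the mean squared distance from $\psi_u$ to the average of $\psi$ over its cell. This is at most the mean squared distance to the anchor. By \eqref{eq:class}, it is at most $4\tau^2$ w.h.p.

For a unit vector $z$, Jensen's inequality for the spectral measure gives $\norm{\hat Tz}^{j+1}\le\norm{\hat T^{j+1}z}$. Hence $\norm{\hat T(\Id-E)}\le(2\tau)^{1/(j+1)}$, and
\[
\norm{T_X-ET_XE}\le2\norm{T_X(\Id-E)}\le2(2\tau)^{1/(j+1)}+o(1).
\]
It remains to choose $\tau$ small enough. \qed

\subsection{Proof of Theorem~\ref{thm:inv}}

View $n\times n$ matrices as kernels on $\{1,\dots,n\}$ with the uniform measure. Let
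\[
\norm K_*=\sup_{\norm f_\infty,\norm g_\infty\le1}\frac{|f^\top Kg|}{n^2}.
\]
This norm dominates the cut norm. It is dominated by $\norm K/n$ and by the $L^1$ norm.

Fix $\eta>0$, and let $C_1,\dots,C_L$ be the partition of Theorem~\ref{thm:part} with accuracy $\eta$. The network computes
\[
\pi_k=|C_k|/n,\qquad m_{kl}=\langle1_{C_k},\hat T1_{C_l}\rangle_n .
\]
Let $\hat W$ be the kernel whose value on $C_k\times C_l$ is
\[
\min\Big(1,\ \frac{m_{kl}}{\max(\pi_k\pi_l,\ \eta/L^2)}\Big).
\]
The integral of $EW_XE$ over this block differs from $m_{kl}$ by at most $\norm R$. The blocks with $\pi_k\pi_l<\eta/L^2$ have total mass at most $\eta$. So $\hat W$ is within $\eta+L^2\norm R$ of $EW_XE$ in $L^1$, and w.h.p.
\begin{equation}\label{eq:hatW}
\norm{\hat W-W_X}_*\le3\eta .
\end{equation}
By Lemma~\ref{lem:conc}, $\hat W$ is then w.h.p. within cut distance $4\eta$ of $(W,P)$.

The graphon space is compact, so $F$ is uniformly continuous. We can thus choose $\eta$, independently of the model, so that $|F(\hat W)-F(W,P)|\le\varepsilon/2$ w.h.p. Finally, $F(\hat W)$ is a continuous function of $(\pi,m)$ that does not depend on $n$, and w.h.p. all $m_{kl}\in[0,2]$. A ReLU MLP approximates it within $\varepsilon/2$ on this compact domain \cite{Pinkus}. \qed

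\section{Approximation power: equivariant case}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
$1\Rightarrow2$. By linearity and density, it suffices to treat $f=t_H$. For a kernel $K$ on $\{1,\dots,n\}$ with values in $[0,1]$, let $t_H^K(i)$ be its rooted density. We have
\[
\frac1n\sum_i|t_H^K(i)-t_H^{K'}(i)|\le|E(H)|\,\norm{K-K'}_* .
\]
To see this, test the difference against its sign, and replace $K$ by $K'$ one edge at a time. Once the variables outside that edge are fixed, each term has the form $f_1^\top(K-K')f_2/n^2$ with $|f_1|,|f_2|\le1$.

By the law of large numbers, $\EE\,\MSE_X(t_H^{W_X},t_H)^2\to0$. With \eqref{eq:hatW} and boundedness, this gives
\[
\limsup_n\EE\,\MSE_X(t_H^{\hat W},t_H)^2\le3\eta\,|E(H)| .
\]
On the cell $C_k$, the value of $t_H^{\hat W}$ is a continuous function of $(\pi,m)$. Approximate it by an MLP clipped to $[0,1]$, multiply by $1_{C_k}$, and sum over $k$. For small $\eta$, this is the required SGNN.

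$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Let $g(x)=\EE[\Phi(A)_1\mid x_1=x]$. Given the latent variables, the probability of each graph is a multilinear polynomial in the $W(x_i,x_j)$. So $g$ is a finite linear combination of rooted densities. By Jensen's inequality and equivariance,
\[
\norm{g-f}_{L^2(P)}^2\le\EE(\Phi(A)_1-f(x_1))^2=\EE\,\MSE_X(\Phi(A),f)^2\le\varepsilon .\qedhere
\]
\end{proof}

\section{Additional material}\label{app:add}

\begin{lemma}[Anti-concentration \cite{Halasz,Esseen}]\label{lem:halasz}\leavevmode
\begin{enumerate}
\item[(a)] Let $\xi_i$ be independent fair coins. Suppose that the real vectors $v_i$ contain $m$ disjoint groups, each of rank at least $k$. Then $\sup_z\PP(\sum_i\xi_iv_i=z)\le C_km^{-k/2}$.
\item[(b)] Let $Y_i\in\RR^k$ be i.i.d., bounded by $\Lambda$, with covariance at least $\lambda\,\Id$, $\lambda>0$. Then $\sum_{i\le t}Y_i$ lies in any given unit ball with probability at most $C_{k,\lambda,\Lambda}\,t^{-k/2}$.
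\item[(c)] A sum of independent Bernoulli variables with variance $\sigma^2>0$ takes any given value with probability at most $C/\sigma$.
\end{enumerate}
\end{lemma}

Part (a) is Hal\'asz's inequality in $\RR^k$, applied after a generic linear projection.

\begin{lemma}[\cite{Lei}; {\cite[Ch.~10]{Lovasz}}]\label{lem:conc}
If $n\alpha_n\ge\log n$, then w.h.p. $\norm{A-\alpha_nW_X}\le C\sqrt{n\alpha_n}$. Moreover, the cut distance between $W_X$ and $(W,P)$ tends to $0$ in probability.
\end{lemma}

The last lemma is the step where the self-adjointness of $T$ rules out cancellations. The non-degeneracy in its proof is an instance of de Bruijn's Pfaffian formula \cite{deBruijn}.

\begin{lemma}\label{lem:sympl}
Let $\sigma,h$ be bounded measurable real functions, and let $K$ be a bounded self-adjoint operator on $L^2(P)$. Let $\nu$ be the image of $\sigma^2dP$ under $h$. If the support of $\nu$ has at least $k$ points, then
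\[
f\longmapsto\sigma f(h)+K[\sigma f'(h)]
\]
has rank at least $k$ on the polynomials of degree less than $2k$.
\end{lemma}

\begin{proof}
On this space of dimension $2k$, consider the alternating form
\[
\omega(f,g)=\int(fg'-gf')\,d\nu .
\]
If $f$ is in the kernel of the map, pairing with $\sigma g'(h)$ gives
\[
\int fg'\,d\nu=-\langle\sigma g'(h),K[\sigma f'(h)]\rangle .
\]
The right-hand side is symmetric in $f$ and $g$. So $\omega$ vanishes on pairs of elements of the kernel.

Let $\ell_t(f)=f(t)$ and $\ell'_t(f)=f'(t)$, so that $\omega=\int\ell_t\wedge\ell'_t\,d\nu(t)$. By the confluent Vandermonde formula, the value of $\omega^{\wedge k}$ on the monomial basis is
\[
\int\prod_{i<l}(t_i-t_l)^4\,d\nu(t_1)\cdots d\nu(t_k)>0 .
\]
Thus $\omega$ is non-degenerate, and its isotropic subspaces have dimension at most $k$. The kernel is one of them, so the rank is at least $k$.
\end{proof}

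\end{document}
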